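# Lower bounds for successive inverse linear programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse LP problem asks for the least $l_1$ adjustment of a cost vector that makes an observed solution optimal. We study what happens when the costs are adjusted after each of a sequence of observations, all optimal for the same true costs. Least adjustments can then drive the estimate exponentially far from the truth, even for a $12\times12$ assignment problem. Suppose next that each adjustment may be $\alpha$ times the least one. For every $\alpha<2$ there is an assignment problem on which adaptively chosen observations make every such method diverge exponentially, even a method that knows the true costs. For $\alpha>2$, the best bound on the growth of the initial error that a deterministic method can guarantee for all problem sizes is exactly $2+2/(\alpha-2)$. It is attained for all LP problems by solving two inverse problems per observation, and it cannot be improved for assignment problems.

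*Keywords:* Inverse problem; Linear programming; Minimum cost flow; Assignment problem; Successive projections; Lower bound

*AMS classification:* 90C05, 90C27, 68W27

## 1. Introduction

In an inverse optimization problem, estimated costs are revised so that a given feasible solution becomes optimal. In [12], Zhang and Liu showed how to find the least revision in the $l_1$ norm for an LP problem. They obtained strongly polynomial algorithms for the inverse minimum cost flow problem, the inverse assignment problem and a restricted inverse assignment problem. For later developments see [2, 8].

The application that motivates [12] is the correction of inaccurate costs from particular cases whose optimal solutions are known. For a single case this is safe. The true cost vector is one admissible revision, so a least adjustment can at most double the error. Cases, however, often arrive one after another. We ask how far this guarantee extends to a sequence of cases, for the method of [12] or for any method whose adjustments are nearly as small.

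In [5], Burton and Toint used the $l_2$ norm. In that norm a least adjustment never increases the error, a fact on which the relaxation method of Agmon [1] and of Motzkin and Schoenberg [9] rests. It has long been known that the Euclidean theory of successive nearest points does not carry over to general norms; see Stiles [11]. In [7], Friedman and Linial introduced convex body chasing, where a point must visit a sequence of convex sets. There the total movement is compared with an offline optimum, and the best ratio grows with the dimension [10]. Online inverse optimization, from [4] to the recent paper [6], bounds the regret of the decisions based on the estimates. We consider instead the error of the estimate itself, and compare every single adjustment with the least one. We know of no earlier sharp bounds for this question.

Let each adjustment be at most $\alpha$ times the least one, and let the error always be at most $\gamma$ times the initial error. For one observation, $\alpha=1$ and $\gamma=2$ are possible. Our main result is that, for sequences of observations, a deterministic method achieving $(\alpha,\gamma)$ for all problem sizes exists if and only if

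$$\alpha>2\quad\text{and}\quad(\alpha-2)(\gamma-2)\ge 2. \tag{1.1}$$

The condition is the same for general LP problems and for assignment problems. In particular, the best common value of the two factors is $2+\sqrt2$. For $\alpha<2$ the failure is stronger: on a problem of fixed size, depending only on $\alpha$, the error of every method can be made to grow exponentially with the number of observations. In these two lower bounds each observation depends on the earlier estimates. For least adjustments, a periodic or a random sequence is enough.

Section 2 states the model and gives a method attaining (1.1). Section 3 shows that least adjustments diverge on a small flow problem with random observations. Section 4 treats the two inverse assignment problems of [12], and then all methods with $\alpha<2$. Section 5 proves that (1.1) is necessary.

## 2. Successive inverse LP problems

All norms are $l_1$ norms and, as in [12], costs may have either sign. Let $c^*$ be the true cost vector and $c^0$ its initial estimate. An *observation* consists of the feasible region of an LP problem and a feasible solution $x$. It is *correct* if $x$ is optimal under $c^*$, and *strict* if $x$ is the only optimal solution under $c^*$. All the observations in our lower bounds are strict.

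Let $\mathcal F_t$ be the set of cost vectors under which the $t$th observed solution is optimal. It is a closed convex cone. A *method* chooses an estimate $c^t\in\mathcal F_t$ from $c^0$ and the first $t$ observations. It may change any coefficients, and there is no limit on its memory or running time. The inverse problem of [12] at time $t$ has the value

$$\delta_t=\min\{\|c-c^{t-1}\|\mid c\in\mathcal F_t\}. \tag{2.1}$$

A method has *adjustment factor* $\alpha$, respectively *error factor* $\gamma$, if

$$\|c^t-c^{t-1}\|\le\alpha\delta_t,\qquad\text{respectively}\qquad\|c^t-c^*\|\le\gamma\|c^0-c^*\|, \tag{2.2}$$

for all $c^0$, $c^*$, $t$ and all sequences of correct observations.

For $\alpha\ge2$, consider the following method. The idea of going to the nearest point and then a proportional distance further inside the set comes from line chasing [7].

*Step 1:* Find a point $p\in\mathcal F_t$ nearest to $c^{t-1}$, so that $\delta_t=\|p-c^{t-1}\|$.

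*Step 2:* Find a point $q\in\mathcal F_t$ nearest to $c^0$.

*Step 3:* Obtain $c^t$ by moving from $p$ towards $q$ through the distance $\min\{(\alpha-1)\delta_t,\|p-q\|\}$.

For flow and assignment problems, Steps 1 and 2 are two calls of the algorithms in [12].

**Theorem 2.1.** *This method has adjustment factor $\alpha$. If $\alpha>2$, it has error factor $2+2/(\alpha-2)$.*

**Proof.** By convexity $c^t\in\mathcal F_t$, and the triangle inequality gives $\|c^t-c^{t-1}\|\le\alpha\delta_t$. Let $\alpha>2$, $r=\|c^0-c^*\|$ and $\beta=\alpha/(\alpha-2)$. As $1+\beta=2+2/(\alpha-2)$, it suffices to show by induction that $\|c^t-c^0\|\le\beta r$.

Since $c^*\in\mathcal F_t$, we have $\|q-c^0\|\le r$. By the induction hypothesis, $\rho=\|p-c^0\|\le\beta r+\delta_t$. The claim is clear if $\rho\le\beta r$ or $c^t=q$. Otherwise $c^t=(1-\lambda)p+\lambda q$, where

$$\lambda=\frac{(\alpha-1)\delta_t}{\|p-q\|}\ge\frac{(\alpha-1)\delta_t}{\rho+r}.$$

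Using $\rho>\beta r$, we obtain

$$\|c^t-c^0\|\le\rho-\lambda(\rho-r)\le\rho-(\alpha-1)\delta_t\,\frac{\beta-1}{\beta+1}=\rho-\delta_t\le\beta r.\qquad\square$$

The method can also be made to converge.

**Theorem 2.2.** *In Step 2, take instead a point $q$ of $\mathcal F_1\cap\dots\cap\mathcal F_t$ nearest to $c^0$, retaining the previous $q$ when possible. Then Theorem 2.1 still holds. If the observations are correct and come from a finite family, the estimates are bounded for $\alpha\ge2$. For $\alpha>2$ they then converge to a vector under which every solution observed infinitely often is optimal.*

**Proof.** The preceding proof used only $q\in\mathcal F_t$ and $\|q-c^0\|\le r$. For a finite family, $q$ is eventually constant. From then on, Step 3 gives

$$\|c^t-q\|\le\max\{0,\ \|c^{t-1}-q\|-(\alpha-2)\delta_t\}.$$

This proves boundedness. If $\alpha>2$, either the estimate reaches $q$ and stays there, or summation gives $\sum\delta_t<\infty$. In both cases $c^t$ converges. Its limit lies in every closed set that occurs infinitely often among the $\mathcal F_t$. $\square$

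## 3. Successive inverse minimum cost flow problems

Take three nodes and, for each ordered pair of them, two parallel arcs of unit capacity, called *twins*. Let all twelve arcs have true cost $1$ and initial estimate $-1$.

For an arc $h$ from $i$ to $j$, with third node $k$, define the following observation. One unit must be sent from $i$ to $j$. Only $h$, the two arcs from $i$ to $k$ and the two arcs from $k$ to $j$ are open, and the observed flow uses $h$. This observation is strict.

**Theorem 3.1.** *Let these twelve observations be drawn independently and uniformly, and let a least adjustment be made after each. However ties are broken, with probability one every estimated cost tends to $-\infty$ at least exponentially fast.*

**Proof.** Write $v=-c$, and let $\mu$ be the smallest component of $v$. Initially $\mu=1$. When $h$ is observed, let $y,\bar y$ be the twins from $i$ to $k$ and $z,\bar z$ those from $k$ to $j$, where $v_y\ge v_{\bar y}$ and $v_z\ge v_{\bar z}$. The least adjustment has size $\max\{0,v_y+v_z-v_h\}$, as raising $v_h$ by this amount suffices.

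Suppose this size is positive, and let $v'$ be the adjusted vector. The whole adjustment is needed to repair the inequality $v_h\ge v_y+v_z$. Hence it changes only $h,y,z$, does not lower $v_h$, and gives $v'_h=v'_y+v'_z$. The inequalities for the routes $(\bar y,z)$ and $(y,\bar z)$ now imply $v'_y\ge v_{\bar y}$ and $v'_z\ge v_{\bar z}$.

Thus the smaller value in a pair of twins never decreases. Whether or not an adjustment was needed, we also have $v'_h\ge v_{\bar y}+v_{\bar z}\ge2\mu$. If two twins are observed consecutively, the second adjustment leaves the first twin unchanged, so both reach $2\mu$. A run of twelve observations that treats all six pairs in this way therefore at least doubles $\mu$. Disjoint runs have this form independently, with a fixed positive probability, and the law of large numbers completes the proof. $\square$

## 4. Successive inverse assignment problems

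From now on $c$ is an $n\times n$ matrix. An observation consists of a set of allowed entries and an assignment $x$ within this set.

The *exchange graph* has the entries of $x$ as nodes. Every other allowed entry $(i,j)$ is an arc from the node in row $i$ to the node in column $j$. The cost of a directed cycle is the sum of $c$ over its arcs minus the sum over its nodes. By the usual optimality criterion, $x$ is optimal if and only if no cycle has negative cost. It is the only optimal assignment if and only if all cycles have positive cost.

We write $v_i=-c_{ii}$ and $v(P)=\sum_{i\in P}v_i$.

A *flower* is specified by an index $h$, its *hub*, and sequences of indices $P_1,\dots,P_k$, its *petals*. Each index $y$ in a petal has a *partner* $y'$, and all these indices are distinct. The observed assignment contains $(y,y')$ and $(y',y)$ for each $y$ in a petal, and is diagonal elsewhere. For a petal $(y_1,\dots,y_s)$, the other allowed entries are

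$$(h,y_1'),\ (y_1,y_1),\ (y_1',y_2'),\ (y_2,y_2),\ \dots,\ (y_s,y_s),\ (y_s',h).$$

The exchange graph has exactly one cycle for each petal, and two of these cycles share only the entry $(h,h)$. The negative of the cost of the $j$th cycle is

$$D_j=v(P_j)-v_h+e_j, \tag{4.1}$$

where $e_j$ is a signed sum of distinct off-diagonal entries in the rows and columns of the partners. If $c^*$ is the identity matrix $I$, the true cost of this cycle is $|P_j|-1$. The flower is then a strict observation, provided that each petal has at least two indices.

**Lemma 4.1.** *The least adjustment for a flower has size $\max\{0,D_1,\dots,D_k\}$. If an adjustment of size $s$ makes the observed assignment optimal and increases $v_h$ by $\xi$, then*

$$s\ge|\xi|+k\left(\min_jD_j-\xi\right). \tag{4.2}$$

**Proof.** An adjustment of size $s$ changes the cost of any cycle by at most $s$, while raising $v_h$ raises the costs of all cycles equally. This gives the first assertion. For the second, the entries of the $j$th cycle other than $(h,h)$ must change by at least $D_j-\xi$ in total, and these $k$ sets of entries are disjoint. $\square$

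**Example 4.2.** Let $n=12$, $c^*=I$, $c^0=-I$ and $y'=y+6$. Divide the first six indices into the pairs $\{1,2\},\{3,4\},\{5,6\}$. For $h=1,2,\dots,6,1,2,\dots$, observe the flower with hub $h$ and two petals. One petal consists of the odd indices of the two pairs not containing $h$, and the other of their even indices.

As long as the off-diagonal entries are zero and $v$ is constant on each of those two pairs, we have $D_1=D_2$. By (4.2), the least adjustment is then unique and changes only $c_{hh}$. Hence the three pairs receive in turn the values

$$v=2,\ 3,\ 5,\ 8,\ 13,\ \dots.$$

Six coefficients whose true value is $1$ thus run through the negatives of the Fibonacci numbers.

The restricted problem of [12, Section 5], in which the entries of $x$ may not change, behaves in the same way. Take $c^*=-I$ and $c^0=I$. Let $x$ contain $(h,h')$ and $(h',h)$ and be diagonal elsewhere. Allow $(h,h)$ and, for each of the two petals $(y,z)$ above, the entries $(h',y),(y,z),(z,h')$.

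There are two cycles, each with cost $c_{hh}-c_{yy}-c_{zz}$ and true cost $1$. Their only common adjustable entry is $(h,h)$. The unique least adjustment sets $c_{hh}=c_{yy}+c_{zz}$, and the Fibonacci numbers appear again.

Adding one constant to all entries of $c^*$ and $c^0$ changes none of these adjustments. So both matrices may be positive, and the initial error may be arbitrarily small in comparison with the costs.

A method with $\alpha>1$ can spend its surplus on undoing earlier mistakes, or on spoiling the entries that later observations would use. We now show that this is not enough when $\alpha<2$.

**Theorem 4.3.** *For every $1\le\alpha<2$ there are $n$, matrices $c^0,c^*$ and a number $\lambda>1$ with the following property. Strict observations can be chosen, each depending on the earlier estimates, so that any responses $c^t\in\mathcal F_t$ with $\|c^t-c^{t-1}\|\le\alpha\delta_t$ satisfy*

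$$\|c^t-c^*\|\ge\lambda^t\qquad(t\ge0).$$

*The responses may be chosen with knowledge of $c^*$.*

**Proof.** Put

$$K=\lceil32/(2-\alpha)\rceil,\quad k=3K,\quad b=4K^3,\quad N=8K^5,\quad n=N+2N(N+2k).$$

Call the first $N$ indices *cells* and the others *spare*. Let $c^*=I$. Let $c^0$ have $-1$ in its first $2b$ diagonal entries and $0$ elsewhere. For $\ell>0$ define

$$\Phi_\ell(c)=\sum_{i=1}^N\min\{\ell,\max\{0,v_i\}\}.$$

Along with the current estimate $c$, we maintain positive numbers $Z$ and $\ell$ such that

$$\|c\|\le Z\le Kb\ell,\qquad\Phi_\ell(c)-b\ell\ge Z/K. \tag{4.3}$$

Initially $Z=2b$ and $\ell=1$.

*Choice of the observation.* While more than $b$ cells have $v_i>\ell$, increasing $\ell$ preserves (4.3). We may therefore assume that at most $b$ cells do. As $b\ell\le\Phi_\ell(c)\le Z$, the cells with $0<v_i\le\ell$ have total value at least

$$\Phi_\ell(c)-b\ell\ge Z/K\ge4K^2\ell.$$

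Take as hub a cell $h$ with least $|v_h|$, so that $|v_h|\le Z/N$. Arrange the other cells with $0<v_i\le\ell$ in disjoint groups with sums in $(\ell/2,\ell]$. A cell of value above $\ell/2$ forms a group by itself. The rest are collected greedily, leaving a remainder of value at most $\ell/2$. This produces at least $4K^2-2\ge kK$ groups.

Write $u=\ell/K$. By the pigeonhole principle, some $k$ groups have sums in $[\sigma-u,\sigma]$, where $\ell/2<\sigma\le\ell$. Append one spare index to each of these groups to obtain the petals, and use further spare indices as partners. The resulting flower is a strict observation.

At most $N+2k$ spare indices are needed. We take those $i$ with the smallest values of $\sum_j(|c_{ij}|+|c_{ji}|)$. Over all indices these values sum to at most $2Z$, so over the chosen ones they sum to at most $Z/N$. Since $2Z/N\le u$ by (4.3), formula (4.1) gives

$$\sigma-2u\le D_j\le\sigma+u\qquad(j=1,\dots,k).$$

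*Effect of the response.* Let the response $c'$ have $\|c'-c\|=s$ and increase $v_h$ by $\xi$. By Lemma 4.1,

$$s\le\alpha\sigma+2u\le3\ell,\qquad\xi\ge\sigma-2u-s/k\ge\sigma-3u.$$

As $|v_h|\le u$, the term of $h$ in $\Phi_\ell$ rises from at most $u$ to at least $\sigma-4u$. The other terms fall by at most $s-\xi\le(\alpha-1)\sigma+5u$ in total. Therefore

$$\Phi_\ell(c')-\Phi_\ell(c)\ge(2-\alpha)\sigma-10u\ge6u.$$

Set $Z'=Z+3\ell$ and $\ell'=\ell+3u/b$. Then $\|c'\|\le Z'\le Kb\ell'$, and

$$\Phi_{\ell'}(c')-b\ell'\ge\Phi_\ell(c)-b\ell+3u\ge Z'/K.$$

So (4.3) is preserved. Moreover $Z'\ge\lambda Z$ with $\lambda=1+3/(Kb)$. Since $\|c-c^*\|\ge\Phi_\ell(c)\ge Z/K$ at all times, and $Z/K\ge1$ initially, the theorem follows. $\square$

For fixed $n$ there are only finitely many observations. By Theorem 2.2, Theorem 4.3 therefore does not extend to $\alpha=2$.

## 5. The least error factor for assignment problems

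We now show that Theorem 2.1 is best possible. In this section the observed assignment is always the diagonal one, and only the allowed entries vary. The matrices are very large, and we make no attempt to reduce their order.

**Theorem 5.1.** *Let $\alpha>2$ and $\gamma<2+2/(\alpha-2)$. There are $n$ and an $n\times n$ matrix $c^0$ with the following property. For every deterministic method with adjustment factor $\alpha$, there are a matrix $c^*$ and a finite sequence of strict observations after which*

$$\|c^t-c^*\|>\gamma\|c^0-c^*\|.$$

In each round we force the method to put a little error on coefficients that were correct. We also arrange that it can remove old error only by creating a proportional amount elsewhere. The coefficients that really need correction are hidden in shrinking sets, a device familiar from lower bounds for online covering [3].

Choose $\beta>0$ and integers $a>b\ge1$ with

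$$\gamma-1<\beta<\frac ab<\frac{\alpha}{\alpha-2}.$$

Put $\mu=(a-b)/(a+b)$ and $\kappa=1-\mu(\alpha-1)$. The last inequality above says that $\kappa>0$. For positive integers $K,H,g$ to be fixed later, let

$$C=\left\lceil\frac K{1-\beta b/a}\right\rceil,\quad T=\left\lfloor\frac{2\beta C}\kappa\right\rfloor+1,\quad R=CgH,\quad M=\lceil3T\alpha(gH+1)\rceil. \tag{5.1}$$

The indices are of two kinds.

* *Cells.* There are $R$ disjoint *suspect sets* of $M^T$ cells each. In addition, for each of $T$ rounds there are $M$ separate batches of $g$ cells, called *hubs*.
* *Relays.* There are $M$ batches of relays. Each batch contains $K$ relays for every ordered pair $(i,j)$ of distinct cells and every *demand* $d\in\{0,\frac12,\frac32,\dots,H-\frac12\}$. The entries belonging to such a relay $w$ are $(i,w),(w,w),(w,j)$.

Set $c^0_{ww}=d$ for a relay of demand $d$, and let all other entries of $c^0$ be zero. The *drift* of a relay is the sum of $|c-c^0|$ over its three entries. The drift of a cell $i$ is $|v_i|$. Different cells and relays have disjoint entries, so all drifts together are at most $\|c-c^0\|$.

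Fix a batch of relays. To *link* $i$ to $j$ with demand $d$ means to allow the entries of the $K$ corresponding relays of this batch. Given disjoint nonempty sets of cells $P_1,\dots,P_p,Q_1,\dots,Q_q$ and an integer $1\le h\le H$, form a *block of height $h$* as follows.

* Join the cells of each set into a path by links of demand $0$.
* Link the last cell of every $P_i$ to the first cell of every $Q_j$ with demand $h-\frac12$.
* Link the last cell of every $Q_j$ to the first cell of every $P_i$ with demand $0$.

The entries of the block are the diagonal entries of its cells and the entries of its relays.

**Lemma 5.2.** *Let $E$ be the total drift of the relays in a block of height $h$.*

(a) *If $E=0$ and $v(P_i)+v(Q_j)\ge h$ for all $i,j$, every cycle of the block has positive cost.*

(b) *If no cycle of the block has negative cost, then $v(P_i)+v(Q_j)\ge h-\frac12-E/K$ for all $i,j$.*

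**Proof.** The cost of a cycle is the sum of $v$ over its cells minus the demands of its relays, up to the drifts of those relays. A cycle traverses whole paths of the two types alternately. In (a), each passage through a $P_i$ and the following $Q_j$ thus contributes at least $\frac12$.

For (b), take the cycle through $P_i$ and $Q_j$ that uses a relay of least drift in each link. These drifts sum to at most $E/K$. $\square$

**Proof of Theorem 5.1.** The suspect sets will shrink from round to round. At the end we select one *true cell* in each, and obtain $c^*$ from $c^0$ by setting these $R$ diagonal entries to $-1$. Thus $\|c^0-c^*\|=R$. The method does not see $c^*$, so its responses do not depend on this selection.

We maintain a family of disjoint sets of cells, called *items*. They contain no current suspects and no hubs reserved for later rounds. Each item $P$ has an integer *credit* between $1$ and $\min\{H,v(P)\}$. Let $W$ be the total credit. After $t$ rounds the following will hold:

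(i) $\|c^t-c^0\|\le t\alpha(gH+1)\le M/3$;

(ii) each suspect set has $M^{T-t}$ cells, and the suspects have total drift at most $\frac13$;

(iii) there are at most $(2^t-1)g$ items.

Initially there are no items. We stop as soon as $W>\beta R$. Until then, a round proceeds as follows.

*The observation.* By (i), we can choose a batch of hubs for this round and a batch of relays, each with total drift at most $\frac13$. Divide the items into groups of $a$ items of equal credit. Discard those left over, which loses a credit of at most $aH^2$. Build two kinds of blocks on disjoint sets of cells.

* For each group of credit $h$, build a *lock*. This is a block of height $h$ whose $P_1,\dots,P_a$ are the items of the group, and whose $Q_1,\dots,Q_b$ are each a union of $h$ suspect sets.
* For each chosen hub, build a *push*. This is a block of height $H$ whose only set $P_1$ consists of the hub, and whose $Q_1,\dots,Q_K$ are each a union of $H$ suspect sets.

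There are enough suspect sets, since by (5.1) the number needed is at most

$$(b/a)W+gKH\le(\beta b/a)R+KR/C\le R.$$

The observation allows the diagonal and the entries of these blocks. However the true cells are eventually selected, each $Q_j$ in a block of height $h$ contains $h$ of them, and no $P_i$ contains any. By Lemma 5.2(a), the observation is strict.

Resetting the suspects, the chosen hubs and the chosen relays to their values in $c^0$ costs at most $1$. If we then set $v=H$ on the chosen hubs, Lemma 5.2(a) shows that the diagonal assignment is optimal. Hence the least adjustment is at most $gH+1$, and (i) is preserved.

*The response.* Let $v'$ denote the new values, and let $s_B$ be the amount of the adjustment that falls on the entries of a block $B$. Then

$$\sum_Bs_B\le\alpha(gH+1). \tag{5.2}$$

The relays of $B$ now have total drift at most $s_B+1$. For each set $X$ of a block $B$ of height $h$, put

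$$\bar v(X)=\min\{h,\max\{0,v'(X)\}\},\qquad e_B=\tfrac12+(s_B+1)/K.$$

We have

$$\bar v(P_i)+\bar v(Q_j)\ge h-e_B\quad\text{for all }i,j. \tag{5.3}$$

This is clear if one of the two terms equals $h$. Otherwise each term is at least the corresponding value of $v'$, and Lemma 5.2(b) applies.

In a push, $\bar v(P_1)+\sum_j\bar v(Q_j)\le s_B+1$. Thus some $\bar v(Q_j)\le e_B$, and (5.3) gives $\bar v(P_1)\ge H-2e_B$. Since also $\bar v(P_1)\le s_B+1$,

$$\bar v(P_1)=(1+\mu)\bar v(P_1)-\mu\bar v(P_1)\ge(1+\mu)H-\mu(s_B+1)-4e_B. \tag{5.4}$$

In a lock, let $\Lambda=\sum_i(h-\bar v(P_i))$ and $\Gamma=\sum_j\bar v(Q_j)$. Before the response, each $P_i$ had value at least $h$, and the $Q_j$ had total drift at most $1$. Therefore $\Lambda+\Gamma\le s_B+1$. Summing (5.3) over $i$ and $j$ gives $b\Lambda-a\Gamma\le abe_B$. From the identity

$$(a+b)(\Lambda-\Gamma)=(a-b)(\Lambda+\Gamma)+2(b\Lambda-a\Gamma)$$

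we obtain

$$\Gamma-\Lambda\ge-\mu(s_B+1)-2be_B. \tag{5.5}$$

*The new suspects and items.* Split each suspect set into $M$ parts of equal size, and keep a part of least drift. By (i), condition (ii) holds again.

The new items are the chosen hubs as singletons, the items placed in locks, and the sets $Q_j$ of the locks with the remaining suspects removed. Give each such set $X$ the credit $\lfloor\min\{H,v'(X)\}\rfloor$, and discard it if this is below $1$. Since $b<a$, the number of items is at most twice its former value plus $g$, so (iii) holds.

Removing the suspects and rounding cost each set at most $2$ in comparison with its value $\bar v$. Apart from these losses and the items left over in the grouping, the change in $W$ is at least the sum of the left sides of (5.4) and (5.5) over all blocks. There are $g$ pushes, and at most $2^Tg$ blocks and at most $2^Tg$ new sets. Using (5.2) and $1+\mu-\mu\alpha=\kappa$, we find that $W$ increases by at least

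$$\kappa gH-A\left(gH/K+2^Tg+H^2\right), \tag{5.6}$$

where $A$ depends only on $\alpha,a,b$.

*Choice of the constants.* First choose $K\ge6A/\kappa$, which determines $C$ and $T$. Next choose $H\ge6A2^T/\kappa$. Finally choose $g\ge6AH/\kappa$, large enough that $(1+\beta-\gamma)R\ge1$. Then (5.6) is at least $\kappa gH/2$. As $T\kappa gH/2>\beta R$, the process stops after some $t\le T$ rounds.

Now select the true cells. None of them lies in an item, so the items contribute at least $W$ to $\|c^t-c^*\|$. By (ii), the true cells contribute at least $R-\frac13$. Hence

$$\|c^t-c^*\|>(1+\beta)R-\tfrac13>\gamma R=\gamma\|c^0-c^*\|.\qquad\square$$

**Corollary 5.3.** *A deterministic method with adjustment factor $\alpha$ and finite error factor $\gamma$ for assignment problems of all orders exists if and only if (1.1) holds. The same is true for minimum cost flow problems and for general LP problems.*

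**Proof.** Sufficiency follows from Theorem 2.1, and necessity for $\alpha>2$ from Theorem 5.1. A method with adjustment factor $\alpha\le2$ also has adjustment factor $2+\varepsilon$ for every $\varepsilon>0$. Its error factor would be at least $2+2/\varepsilon$ for every $\varepsilon>0$, which is impossible. Assignment problems belong to both of the larger classes. $\square$

## References

[1] S. Agmon, The relaxation method for linear inequalities, *Canad. J. Math.* **6** (1954) 382–392.

[2] R.K. Ahuja and J.B. Orlin, Inverse optimization, *Oper. Res.* **49** (2001) 771–783.

[3] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder and J. Naor, The online set cover problem, *SIAM J. Comput.* **39** (2009) 361–370.

[4] A. Bärmann, A. Martin, S. Pokutta and O. Schneider, An online-learning approach to inverse optimization, arXiv:1810.12997, 2018.

[5] D. Burton and Ph.L. Toint, On an instance of the inverse shortest paths problem, *Math. Programming* **53** (1992) 45–61.

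[6] Y. Cai et al., Efficient online inverse optimization with $O(d)$ regret, arXiv:2609.13440, 2026.

[7] J. Friedman and N. Linial, On convex body chasing, *Discrete Comput. Geom.* **9** (1993) 293–321.

[8] C. Heuberger, Inverse combinatorial optimization: a survey on problems, methods, and results, *J. Combin. Optim.* **8** (2004) 329–361.

[9] T.S. Motzkin and I.J. Schoenberg, The relaxation method for linear inequalities, *Canad. J. Math.* **6** (1954) 393–404.

[10] M. Sellke, Chasing convex bodies optimally, in: *Proc. 31st ACM-SIAM Symp. on Discrete Algorithms* (2020) 1509–1518.

[11] W.J. Stiles, Closest-point maps and their products, *Nieuw Arch. Wisk.* (3) **13** (1965) 19–29.

[12] J. Zhang and Z. Liu, Calculating some inverse linear programming problems, *J. Comput. Appl. Math.* **72** (1996) 261–273.
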